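# When Unrolling Is Optimal: A Square-Root Gap for Neural Finite-State Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward ReLU network can recognize a regular language on words of length $T$ by unrolling its automaton, at a cost of $O(T)$ neurons. We determine, for every regular language, whether this cost is necessary. Either $\Omega(T)$ neurons are required, at any depth and with arbitrary real weights, or $O(\sqrt T)$ neurons suffice. An affine closure condition on the syntactic monoid separates the two cases. For languages with a neutral letter we obtain a decidable trichotomy, with costs $O(\log T)$, $\Theta(\sqrt T)$ and $\Theta(T)$, and we identify exactly those recognized by networks of bounded size. Without a neutral letter, infinitely many polynomial growth rates occur below $\sqrt T$. The linear bound rests on a general lower bound for linear decision trees.

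## 1 Introduction

Neural networks can simulate finite automata, but the existence of a simulation says little about its cost. Dhayalkar [1] describes a feedforward simulation that spends one transition module on each input symbol, so its size grows linearly with the input length $T$. A neuron can read the whole input at once, however, and a network need not follow the automaton step by step. For which languages can it do better, and by how much?

The same paper identifies fixed-size networks with the regular languages. When the network may depend on $T$, as the unrolled one does, this identification fails in both directions. The language $\{a^nb^n\}$ has at most one word of each length, so one linear test recognizes it. Parity is regular, yet it needs unboundedly many neurons. The boundaries of neural expressivity therefore cut through the regular languages.

We locate these boundaries:

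- **A gap for all regular languages.** Either unrolling is optimal up to a constant factor, or $O(\sqrt T)$ neurons suffice. We give an exact criterion (Theorem 1).
- **A trichotomy.** With a neutral letter, the cost is $O(\log T)$, $\Theta(\sqrt T)$ or $\Theta(T)$, and the case is decidable (Theorem 2).
- **An infinite hierarchy.** No finite list of growth rates covers all regular languages (Theorem 3).
- **The fixed-size boundary.** With a neutral letter, bounded networks detect exactly the order of first occurrences, the order of last occurrences, and bounded letter counts (Theorem 4).

## 2 Related Work

**Neural Simulation of Automata:** Alon, Dewdney and Ott [2] and Indyk [3] study the size of recurrent threshold networks as a function of the number of states. Following [1], we consider feedforward networks. We fix the language and let the input length grow.

**Classifications of Regular Languages:** The closest results are due to Göller and Manuel [4, 5]. They show that the size of unbounded fan-in AND/OR circuits for a regular language is constant, almost logarithmic, or linear, and they ask what happens with modular or majority gates. Our networks simulate threshold gates with constant overhead, so our lower bounds apply to majority gates too. Tesson and Thérien [6] classify communication complexity, and Aaronson, Grier and Schaeffer [7] classify quantum query complexity. The square-root class of [7] differs from ours. It includes the words containing the factor $aa$, which need linearly many neurons.

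**Lower Bounds with Arbitrary Weights:** Gröger and Turán [8] prove a linear depth bound for linear decision trees computing inner product modulo 2. More generally, Nisan's protocol for threshold gates [9] converts a linear randomized communication bound into an $\Omega(T/\log T)$ depth bound. That route loses a logarithm for set disjointness, and it gives nothing for checking a bitwise XOR, which has constant public-coin communication cost. Lemma 1 gives linear bounds for both.

**Techniques Used:** Digit extraction and region counting come from work on VC dimension [10, 11]. They also underlie square-root memorization bounds [12], and Lemma 2 is a version of this standard count. Lemma 1 combines the classical $L^4$ argument for lacunary frequencies, an inequality of Kane and Tao [13], hypercontractivity [14], the algebraic method for Sperner capacity [15], and the Riesz projection theorem [16].

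**Summary:** Earlier classifications concern weaker gates or other resources. To our knowledge, neither a size gap nor a characterization of linear size was known for neural networks recognizing regular languages.

## 3 Theoretical Framework

### 3.1 Preliminaries: Networks, Trees and Monoids

We identify a word of $\Sigma^T$ with its one-hot encoding in $\{0,1\}^{|\Sigma|T}$. A *network of size $s$* computes

$$y_j=\mathrm{ReLU}\big(\alpha_j(x,y_1,\dots,y_{j-1})\big)\quad(1\le j\le s),\qquad f(x)=\alpha_{s+1}(x,y_1,\dots,y_s),$$

where the $\alpha_j$ are arbitrary real affine maps. Inputs may thus enter at any layer, as they do in [1]. The network *recognizes $L$ at length $T$* if $f(w)>0\iff w\in L$ for all $w\in\Sigma^T$. Our constructions output exactly $0$ or $1$.

Let $N_L(T)$ be the least $s$ such that, for each $t\le T$, some network of size at most $s$ recognizes $L$ at length $t$. Implicit constants may depend on $L$.

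A *linear decision tree* adaptively asks questions "$\sigma(x)>0$?" for affine forms $\sigma$. We write $\operatorname{aff}(G)$ for the real combinations of points of $G$ whose coefficients sum to $1$, and $\operatorname{aff}_{\mathbb Z}(G)$ for those with integer coefficients.

Throughout, $L$ is regular and $h:\Sigma^*\to M$ is its syntactic morphism. Thus $h(w)$ is the map that $w$ induces on the states of the minimal automaton. A letter $\diamond$ is *neutral* if $h(\diamond)=1$.

**Definition.** $L$ is *tame* if the following hold for every $m\ge1$ and every $v\in\Sigma^m$.

- **(T1)** For $p\in M$: if $v\in\operatorname{aff}\{u\in\Sigma^m:p\,h(u)=p\}$, then $p\in p\,h(v)M$. Symmetrically, if $v\in\operatorname{aff}\{u\in\Sigma^m:h(u)\,p=p\}$, then $p\in Mh(v)\,p$.
- **(T2)** For idempotent $e\in M$: if $v\in\operatorname{aff}_{\mathbb Z}\{u\in\Sigma^m:e\,h(u)\,e=e\}$, then $e\,h(v)\,e=e$.

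### 3.2 Theorem 1: The Square-Root Gap

*For every regular language $L$,*

$$N_L(T)=\begin{cases}O(\sqrt T)&\text{if $L$ is tame,}\\ \Theta(T)&\text{otherwise.}\end{cases}$$

(Proof in Appendix A.1.)

Condition (T1) says that an affine combination of loops never causes an irreversible transition. Such transitions can then be detected by linear tests. Condition (T2) makes the reversible part of the computation a linear function modulo 1. A network can therefore cut the input into $\sqrt T$ blocks and read only a bounded number of them symbol by symbol.

### 3.3 Lemma 1: Hardness of Affine Dependence

*Let $G\subset\mathbb Z^m$ be finite and let $v\in\mathbb Z^m\setminus G$. For $z\in(G\cup\{v\})^n$, let $|z|_v$ be the number of entries equal to $v$.*

1. *If $v\in\operatorname{aff}(G)$, every linear decision tree deciding whether $|z|_v=0$ has depth $\Omega(n)$.*
2. *If $v\in\operatorname{aff}_{\mathbb Z}(G)$ and $r\ge2$, every linear decision tree computing $|z|_v\bmod r$ has depth $\Omega(n)$.*

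*The constants depend only on $G$, $v$ and $r$.* (Proof in Appendix A.2.)

Part 1 is sharp. If $v\notin\operatorname{aff}(G)$, some affine form vanishes on $G$ and is positive at $v$, so one query suffices.

### 3.4 Lemma 2: Counting Answer Patterns

*Let $f$ be a network of size $s$, and let $Q$ be a finite nonempty set of real input vectors. As $y$ ranges over all real input vectors, the pattern $\big([f(y+q)>0]\big)_{q\in Q}$ takes at most $(2^{s+1}|Q|)^{s+1}$ values.* (Proof in Appendix A.3.)

This count supplies the polynomial lower bounds for tame languages.

### 3.5 Theorem 2: Trichotomy with a Neutral Letter

Consider the following conditions.

- **(C)** For every idempotent $e\in M$, the set $\{u\in\Sigma^*:e\,h(u)\,e=e\}$ is closed under permuting letters.
- **(P)** $h(xayz)=h(xyaz)$ for every letter $a$ and all words $x,y,z$ such that $x$ and $z$ each contain at least $|M|$ copies of $a$.

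*If $L$ has a neutral letter, then $L$ is tame if and only if (C) holds, and exactly one of the following occurs:*

1. *(P) holds, and $N_L(T)=O(\log T)$.*
2. *(C) holds, (P) fails, and $N_L(T)=\Theta(\sqrt T)$.*
3. *(C) fails, and $N_L(T)=\Theta(T)$.*

*The case can be decided from an automaton for $L$.* (Proof in Appendix A.4.)

All three cases occur (Section 4), so the square root in Theorem 1 is optimal.

### 3.6 Theorem 3: Infinitely Many Growth Rates

Fix $k\ge1$. The alphabet consists of digits $0,\dots,k$ and tags $\ell_1,\dots,\ell_k,\star,r_1,\dots,r_k$. The *legal blocks* have three letters, and each carries one bit:

| Tag | Bit 0 | Bit 1 |
|---|---|---|
| $\ell_t$ | $\ell_t\ 0\ t$ | $\ell_t\ t\ 0$ |
| $\star$ | $\star\ 0\ k$ | $\star\ k\ 0$ |
| $r_t$ | $r_t\ (t{-}1)\ t$ | $r_t\ t\ (t{-}1)$ |

Let $L_k$ consist of the sequences of legal blocks whose tags match $\ell_1^*\cdots\ell_k^*\star r_k^*\cdots r_1^*$ and whose $\star$ block carries bit 1.

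*The regular language $L_k$ satisfies*

$$N_{L_k}(T)=\Omega\big(T^{1/(2k)}\big)\qquad\text{and}\qquad N_{L_k}(T)=O\big(T^{1/k}\log T\big).$$

(Proof in Appendix A.5.)

In particular, $N_{L_{2k+1}}$ is polynomially smaller than $N_{L_k}$ for every $k$. This contrasts with the three classes for Boolean circuits [5].

### 3.7 Theorem 4: Boundary of Fixed-Size Networks

*Let $L$ have a neutral letter. Then $N_L(T)=O(1)$ if and only if, for some $\kappa$, membership of a word $w$ depends only on:*

- *the order of the first occurrences of its letters;*
- *the order of the last occurrences of its letters;*
- *the capped letter counts $\min(|w|_a,\kappa)$ for $a\in\Sigma$.*

(Proof in Appendix A.6.)

## 4 Worked Examples

| Language | Neurons |
|---|---|
| The first non-neutral letter is $a$ | $O(1)$ |
| $x+y=z$ in binary, with interleaved bits | $O(1)$ |
| Even parity, the main test case of [1] | $O(\log T)$, unbounded |
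| $abc$ occurs as a subsequence, over $\{a,b,c,\diamond\}$ | $\Theta(\sqrt T)$ |
| $aa$ occurs as a factor, over $\{a,b\}$ | $\Theta(T)$ |
| $x\oplus y=z$ bitwise, that is, $\{000,011,101,110\}^*$ | $\Theta(T)$ |

Rows 1 and 3 follow from Theorems 2 and 4. Row 2 is one linear equation.

In row 4 the monoid is $\mathcal J$-trivial [17]. Hence $e\,h(u)\,e=e$ exactly when $e\,h(d)=e$ for every letter $d$ of $u$, which gives (C). Condition (P) fails because $b^mabcb^m$ is accepted and $b^macbb^m$ is rejected.

Rows 5 and 6 follow from Lemma 1 and the following identities between one-hot vectors:

$$aab=abb+bab-bbb,\qquad 111=\tfrac12(011+101+110-000).$$

## 5 Conclusion

Unrolling an automaton is optimal up to a constant factor exactly when its language is not tame. Whenever a sublinear simulation exists, a square-root simulation exists. Below that threshold, languages with a neutral letter have a second gap, between $\log T$ and $\sqrt T$, while general regular languages have infinitely many growth rates.

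## 6 Limitations

We count neurons and make no claim about training. The upper bounds use skip connections, growing depth and high-precision weights. The lower bounds hold with all of these allowed. We do not determine the exact exponents in Theorem 3, the possible rates between $1$ and $\log T$, or whether tameness is decidable without a neutral letter.

## References

1. S. R. Dhayalkar. Neural networks as universal finite-state machines: A constructive deterministic finite automaton theory. arXiv:2505.11694, 2025.
2. N. Alon, A. K. Dewdney, T. J. Ott. Efficient simulation of finite automata by neural nets. *J. ACM*, 1991.
3. P. Indyk. Optimal simulation of automata by neural nets. *STACS*, 1995.
4. S. Göller, A. Manuel. Rational reductions and regular languages of constant circuit complexity. arXiv:2609.18484, 2026.
5. S. Göller, A. Manuel. A circuit complexity trichotomy for regular languages. arXiv:2611.03615, 2026.
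6. P. Tesson, D. Thérien. Complete classifications for the communication complexity of regular languages. *Theory Comput. Syst.*, 2005.
7. S. Aaronson, D. Grier, L. Schaeffer. A quantum query complexity trichotomy for regular languages. *FOCS*, 2019.
8. H. D. Gröger, G. Turán. On linear decision trees computing Boolean functions. *ICALP*, 1991.
9. N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.
10. P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
11. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
12. G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
13. D. Kane, T. Tao. A bound on partitioning clusters. *Electron. J. Combin.*, 2017.
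14. R. O'Donnell. *Analysis of Boolean Functions*, Chapter 10. Cambridge University Press, 2014.
15. A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, L. A. Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle; and A. Blokhuis, On the Sperner capacity of the cyclic triangle. Both in *J. Algebraic Combin.*, 1993.
16. W. Rudin. *Fourier Analysis on Groups*, Chapter 8. Interscience, 1962.
17. J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.

## A Appendix

### A.0 Standard Tools

**From networks to trees.** Query the signs of $\alpha_1,\dots,\alpha_{s+1}$ in order. Given the earlier answers, each is affine in $x$. So a network of size $s$ gives a linear decision tree of depth $s+1$. The value $h(w)$ is determined by whether $xwz\in L$ for finitely many fixed pairs $(x,z)$. Hence

$$h\text{ is computed on }\Sigma^T\text{ by a tree of depth }O\big(1+N_L(T+O(1))\big).\tag{1}$$

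**Gadgets.** A network of a given input length has finitely many inputs to handle, so the constants $\varepsilon$ and $K$ below exist.

- *Tests.* For small $\varepsilon>0$, $[z>0]=(\mathrm{ReLU}(z)-\mathrm{ReLU}(z-\varepsilon))/\varepsilon$. Comparisons and AND/OR gates of any fan-in thus cost $O(1)$ neurons. So does membership in an affine subspace, by testing a generic linear combination of its equations for zero.
- *Gating.* For a bit $c$ and $|z|\le K$, $cz=\mathrm{ReLU}(z+2Kc-K)-Kc$.
- *Unrolling.* One AND gate per state and letter simulates a transition. So $h$ is computed on $m$ letters with $O(m)$ neurons [1].
- *Digits.* Repeated comparison and subtraction extracts the digits of an $m$-digit integer in a fixed base with $O(m)$ neurons. Long division by a hard-wired integer has the same cost.
- *Highest set bit.* Let $0<z<2^{2^J}$ be an integer. For $j=J-1,\dots,0$, multiply $z$ by $2^{2^j}$ if $z<2^{2^J-2^j}$. The outcomes give the number of leading zeros in binary, using $O(J)$ neurons. We can then subtract the top bit and repeat. Thus any fixed number of first or last occurrences of a letter can be located with $O(\log T)$ neurons.

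### A.1 Proof of Theorem 1: The Square-Root Gap

**Non-tame languages.** Unrolling gives $N_L(T)=O(T)$.

Suppose (T1) fails, say in its first form, and let $G=\{u\in\Sigma^m:p\,h(u)=p\}$. For $z\in(G\cup\{v\})^n$, we have $p\,h(z_1\cdots z_n)=p$ exactly when $|z|_v=0$, because the product cannot return to $p$ after the first $v$. So Lemma 1(1) applies.

Suppose (T2) fails. Let $G=\{u\in\Sigma^m:e\,h(u)\,e=e\}$, let $g=e\,h(v)\,e\ne e$, and choose a word $\epsilon$ with image $e$. With the convention $g^0=e$,

$$h(\epsilon z_1\epsilon\cdots\epsilon z_n\epsilon)=g^{|z|_v}.$$

If no positive power of $g$ equals $e$, this value decides whether $|z|_v=0$. Otherwise $g$ is a unit of $eMe$ of some order $r\ge2$, and the value determines $|z|_v\bmod r$. Lemma 1 applies in both cases.

By (1) and the monotonicity of $N_L$, every non-tame language has $N_L(T)=\Omega(T)$.

**Tame languages: setup.** Choose $d\ge1$ with $h(\Sigma^d)=h(\Sigma^{2d})=:S$. Then $S$ is a semigroup, and each of its elements is the image of a word of length $jd$ for every $j\ge1$.

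We use Green's relations $\mathcal R,\mathcal L,\mathcal J,\mathcal H$ in $S$, and three standard facts [17]:

- If $pq$ is not $\mathcal R$-equivalent to $p$, it is strictly $\mathcal J$-below $p$. The dual statement holds for $\mathcal L$.
- The $\mathcal H$-class $H_e$ of an idempotent $e$ is a group.
- If $x\gamma=y$ and $y\gamma'=x$, then right multiplication by $\gamma$ and by $\gamma'$ are inverse bijections between $H_x$ and $H_y$ (Green's lemma).

For $p\in S$ and a word $x$ whose length is a positive multiple of $d$,

$$p\in p\,h(x)M\iff p\in p\,h(x)S\iff p\,h(x)\ \mathcal R\ p.\tag{2}$$

Indeed, $p=p\,h(xy)$ implies $p=p\,h(x)\,h\big(y(xy)^{2d-1}\big)$, and the last factor lies in $S$. The other implications are immediate.

**Claim.** *Let $e\in S$ be idempotent, and let $m$ be a positive multiple of $d$. Then $H_e$ is abelian. For each character $\chi:H_e\to\mathbb R/\mathbb Z$ there is a linear form $\psi$, with coefficients in $[0,1)$, such that $\chi(h(W))=\psi(W)\bmod1$ for all $W\in\Sigma^m$ with $h(W)\in H_e$.*

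*Proof.* For each $a\in H_e$ fix $\bar a\in\Sigma^d$ with image $a$. Fix $W_0\in\Sigma^m$ with image $e$. Consider the words $W\bar a\bar b\bar c$ with $h(W),a,b,c\in H_e$. Let $\Lambda$ be the lattice generated by differences of those with image $e$. Modulo $\Lambda$, write

$$W\bar a\bar b\bar c-W_0\bar e\bar e\bar e=\phi_0(W)+\phi_1(a)+\phi_2(b)+\phi_3(c),$$

where each term is the class of the difference in one of the four segments. By (T2), this sum is zero if and only if $h(W)abc=e$.

Taking $W=W_0$ gives $\phi_1(a)+\phi_2(b)+\phi_3((ab)^{-1})=0$. Setting $b=e$, and then $a=e$, gives $\phi_1(a)=-\phi_3(a^{-1})=\phi_2(a)$. Therefore $\phi_1(ab)=\phi_1(a)+\phi_1(b)$. Also $\phi_1(a)=0$ only for $a=e$. So $\phi_1$ embeds $H_e$ in an abelian group.

Taking $a=h(W)^{-1}$ and $b=c=e$ gives $\phi_0(W)=\phi_1(h(W))$. An integer relation $\sum n_iW_i=0$ between one-hot words has $\sum n_i=0$. It therefore gives $\sum n_i\phi_0(W_i)=0$, and so $\prod h(W_i)^{n_i}=e$.

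Thus $\chi\circ h$ extends to a homomorphism on the lattice generated by these words $W$. Since $\mathbb R/\mathbb Z$ is divisible, it extends to $\mathbb Z^{|\Sigma|m}$. Lift its values on the basis vectors to $[0,1)$. ∎

**Three operations.** Write the input as $w_1\cdots w_nw'$. The blocks $w_l$ have length $\beta=d\lceil\sqrt T\rceil$, and $|w'|<\beta$, so $n\le\sqrt T$. We evaluate $h(w')$ by unrolling. Block indices and elements of $S$ are represented one-hot.

Let $\psi$ be an affine form on words of length $(n+2)\beta$. Let $\lambda_i$ and $\rho_j$ be fixed words of lengths $i\beta$ and $(n+1-j)\beta$. The position of $w_l$ in $\lambda_iw_i\cdots w_j\rho_j$ does not depend on $i$ or $j$. Hence

$$\psi(\lambda_iw_i\cdots w_j\rho_j)=c_i+\sum_{l=i}^j\psi_l(w_l)+c'_j\tag{3}$$

for constants $c_i,c_j'$ and linear forms $\psi_l$. Given $i$, gate each $\psi_l(w_l)$ by $[l\ge i]$. This makes (3) available for all $j\ge i$ with $O(n)$ neurons.

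Each of the following operations costs $O(\sqrt T)$ neurons.

*Read: given $i$, compute $h(w_i)$.* Encode each block as an integer in base $|\Sigma|+1$. Select block $i$ by gating, extract its digits, and unroll.

*Scan: given $p\in S$ and $i$, find the first $j\ge i$, if any, for which $p\,h(w_i\cdots w_j)$ is not $\mathcal R$-equivalent to $p$.* If $p\notin pS$, the answer is $i$ by (2). Otherwise choose $\lambda_i$ with $p\,h(\lambda_i)=p$, and choose $\rho_{j,t}$ with image $t$ for each $t\in S$. By (T1) and (2), $p\,h(w_i\cdots w_j)\ \mathcal R\ p$ holds exactly when, for some $t$,

$$\lambda_iw_i\cdots w_j\rho_{j,t}\in\operatorname{aff}\{u\in\Sigma^{(n+2)\beta}:p\,h(u)=p\}.$$

Membership is the vanishing of one affine form, so (3) performs all these tests with $O(n)$ neurons. There is a mirror operation for $\mathcal L$.

*Join: given $p,q\in S$ and $i\le j$, compute $x=p\,h(w_i\cdots w_j)\,q$, under the promise that $p\ \mathcal R\ x\ \mathcal L\ q$.* For each pair $(p,q)$ for which the promise can hold, fix $x_0=pgq$ with $g\in S$ and $p\ \mathcal R\ x_0\ \mathcal L\ q$. Write $q=bx_0$ with $b\in S\cup\{1\}$, and let $e$ be the idempotent power of $pgb$. Then $ex_0=x_0$. Since $e\in pS\subseteq x_0S$, we also have $e=x_0\gamma$ for some $\gamma\in S$.

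The promise gives $x\in H_{x_0}$. By Green's lemma, $x\gamma\in H_e$ and $x=(x\gamma)x_0$. Choose $\lambda_i$ with image $p$ and $\rho_j$ with image $q\gamma$. The padded word $W$ in (3) then has image $x\gamma$.

For each character of $H_e$, take $\psi$ from the Claim. Compute the integer $|H_e|\,\psi(W)=O(T)$ by (3), and reduce it modulo $|H_e|$. These residues determine $x\gamma$, and hence $x$.

**Evaluation.** The *height* of an element of $S$ is the length of the longest strict $\mathcal J$-chain above it. By induction on height, we compute $h(I)$ from the endpoints of any nonempty interval $I$ of blocks.

1. Let $P$ be the first block of $I$, and read it. Scan from the next block with $p=h(P)$. If the $\mathcal R$-class changes inside $I$, the prefix just before the change has image strictly $\mathcal J$-above $h(I)$. Evaluate that prefix recursively, read the next block, and let $P$ be the prefix through that block. Repeat. After at most $|S|$ rounds, $P$ is the shortest prefix with $h(P)\ \mathcal R\ h(I)$, and $h(P)$ is known.
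2. Symmetrically, find and evaluate the shortest suffix $Q$ with $h(Q)\ \mathcal L\ h(I)$.
3. If $P$ and $Q$ are disjoint, use Join, or multiply their images if no block lies between them.
4. Otherwise $I=PI'$, where $I'$ is a proper suffix of $Q$. If $I'$ is nonempty, the minimality of $Q$ shows that $h(I')$ is strictly $\mathcal J$-above $h(I)$. Evaluate it recursively and multiply.

Every recursive call has smaller height. The numbers of operations and of control branches are therefore bounded in terms of $|S|$. Build all branches and select the correct one by gating. The total size is $O(\sqrt T)$. ∎

### A.2 Proof of Lemma 1: Hardness of Affine Dependence

For finite $X\subset\mathbb Z^n$, let $E(X)$ count the solutions of $x_1+x_2=x_3+x_4$ in $X$. We use three published results.

- **Additive energy [13].** If $X\subseteq\{0,1\}^n$, then $E(X)\le|X|^{\log_26}$.
- **Hypercontractivity [14].** Let $\mu$ be uniform on $G^n$. Draw $z\sim\mu$, and obtain $z'$ by resampling each entry independently with probability $1/2$. There is $\nu>0$, depending only on $|G|$, such that $\Pr[z,z'\in A]\le\mu(A)^{1+\nu}$ for all $A\subseteq G^n$.
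- **Riesz projection [16].** For $1<p<\infty$, keeping only the frequencies in a half-line increases the $L^p$ norm of a trigonometric polynomial on the circle by at most a factor $C_p\ge1$.

**Part 1, Step 1: a large set on which every query is almost constant.** Fix $\eta>0$. The *type* of a real number $t\ne0$ is its sign together with $\lfloor\log_{1+\eta}|t|\rfloor$. Zero has its own type. Given a tree of depth $s$, partition $G^n$ into *cells* according to the sequence of types of the queried values. All points of a cell follow one path. We show that some cell $A$ satisfies

$$\mu(A)\ge C^{-s},\qquad C=C(\eta,|G|).\tag{4}$$

Put $F_X(\theta)=\sum_{x\in X}e^{2\pi i\,x\cdot\theta}$ on the torus, and write $\|X\|=E(X)^{1/2}=\|F_X\|_4^2$. If $X$ is split into pieces $X_\tau$ by the type of an affine form $\sigma$, we claim that

$$\|X\|\le C_0\sum_\tau\|X_\tau\|,\qquad C_0=C_0(\eta).\tag{5}$$

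Choose $J$ with $(1+\eta)^{J-1}\ge2$. Group the types into $2J+1$ classes: zero, and one class for each sign and each level modulo $J$. By the triangle and Cauchy–Schwarz inequalities, it suffices to prove (5) within one class, at the cost of a factor $2J+1$. The zero class is trivial.

In a nonzero class, $x_1+x_2=x_3+x_4$ gives

$$|\sigma(x_1)|+|\sigma(x_2)|=|\sigma(x_3)|+|\sigma(x_4)|.$$

The larger terms on the two sides differ by a factor less than 2, so they have the same type. Counting the four choices for their positions,

$$E(X)\le4\sum_\tau\int|F_{X_\tau}|^2|F_X|^2\le4\|X\|\sum_\tau\|X_\tau\|.$$

This proves (5).

Now choose $g_i^0,g_i^1\in G$ for $1\le i\le n$. Define the affine map $\varphi:\{0,1\}^n\to G^n$ by $\varphi(x)_i=g_i^{x_i}$. Applying (5) at each level of the tree gives

$$6^{n/2}=\|\{0,1\}^n\|\le C_0^s\sum_A\|\varphi^{-1}(A)\|.$$

Put $p_A=2^{-n}|\varphi^{-1}(A)|$ and $\gamma=\frac12\log_26\in(\frac54,2)$. The energy bound gives $\sum_Ap_A^\gamma\ge C_0^{-s}$. Jensen's inequality gives $\sum_Ap_A^\gamma\le(\sum_Ap_A^2)^{\gamma-1}$. Hence $\sum_Ap_A^2\ge C_0^{-4s}$.

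Average over independent uniform choices of the $g_i^0,g_i^1$. For independent uniform $x,x'$, the pair $(\varphi(x),\varphi(x'))$ is distributed as $(z,z')$ above. So

$$C_0^{-4s}\le\sum_A\mu(A)^{1+\nu}\le\max_A\mu(A)^\nu,$$

which proves (4).

**Part 1, Step 2: every cell is exponentially small.** Note that $|G|\ge2$. Fix $g_1\in G$. Since $v\in\operatorname{aff}(G)$ and all points are integral, some positive integer multiple $R(v-g_1)$ lies in the lattice generated by $G-G$.

Take $R$ copies of $v-g_1$, followed by differences of points of $G$ that cancel them. This gives a relation

$$\sum_{j=1}^{\ell}(y_j-g_j)=0,\qquad g_j\in G,\quad y_j\in G\cup\{v\},\quad y_1=v,\quad\ell\ge2.$$

Let $P_j=\sum_{i<j}(y_i-g_i)$. Each $RP_j$ is a sum of differences of points of $G$.

Let $\Gamma=G^{2K+1}$. For $\omega=(g,u_1,u'_1,\dots,u_K,u'_K)\in\Gamma$, put

$$g(\omega)=g,\qquad Y(\omega)=\frac1R\sum_t(u_t-u_t').$$

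For a large enough constant $K$, there are distinct $\omega_1,\dots,\omega_\ell$ with $g(\omega_j)=g_j$ and $Y(\omega_j)=P_j$. Padding by pairs $(u,u)$ makes them distinct. Define

$$\Phi(\omega,\omega')=g(\omega)+Y(\omega')-Y(\omega).$$

Then $\Phi(\omega,\omega)\in G$ and $\Phi(\omega_j,\omega_{j+1})=y_j$, with indices modulo $\ell$.

Let $B$ be the $\Gamma\times\Gamma$ matrix with $1$ on the diagonal, $-1$ at each $(\omega_j,\omega_{j+1})$, and $0$ elsewhere. The rows indexed by the cycle sum to zero, so $\operatorname{rank}B\le|\Gamma|-1$.

Take $\eta=1/(4K)$, and let $A$ be a cell of a tree deciding whether $|z|_v=0$. Regard $A^{2K+1}$ as a subset of $\Gamma^n$. Suppose that $\alpha,\alpha'\in A^{2K+1}$ and $B^{\otimes n}(\alpha,\alpha')\ne0$. Applying $\Phi$ entrywise gives a point $z^*\in(G\cup\{v\})^n$.

This point is some $z\in A$ plus $1/R$ times a sum of $2K$ differences of points of $A$. So each form $\sigma$ on the path of $A$ satisfies

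$$|\sigma(z^*)-\sigma(z)|\le2K\eta\,|\sigma(z)|=\tfrac12|\sigma(z)|.$$

Hence $z^*$ follows the same path, and $|z^*|_v=0$. In particular, no pair $(\alpha_i,\alpha_i')$ equals $(\omega_1,\omega_2)$.

Order $\Gamma$ so that $\omega_2<\dots<\omega_\ell<\omega_1$. We have shown that $\alpha\le\alpha'$ entrywise. The principal submatrix of $B^{\otimes n}$ on $A^{2K+1}$ is therefore triangular in lexicographic order, with unit diagonal. Thus $|A|^{2K+1}\le(|\Gamma|-1)^n$, that is,

$$\mu(A)\le(1-1/|\Gamma|)^{n/(2K+1)}.$$

Together with (4), this gives $s=\Omega(n)$.

**Part 2.** For some $K\ge2$, the equation $v+g_1+\dots+g_{K-1}=g_1'+\dots+g'_K$ has $a\ge1$ solutions in $G$. Put $p=2K$ and $\zeta=e^{2\pi i/r}$, and for $c\in\mathbb C$ define

$$F_c(\theta)=\sum_{g\in G}e^{2\pi i\,g\cdot\theta}+c\,e^{2\pi i\,v\cdot\theta}.$$

Expanding gives

$$\|F_c\|_p^p=\|F_0\|_p^p+2Ka\operatorname{Re}c+O(|c|^2).$$

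For $c=\varepsilon\bar\zeta$ with small $\varepsilon>0$, it follows that $\rho:=\|F_{\zeta c}\|_p/\|F_c\|_p>1$.

In any dimension, keeping the frequencies in a halfspace increases the $L^p$ norm of a trigonometric polynomial $F$ by at most $C_p$. Indeed, $F$ has finitely many frequencies, so we may take the normal vector $w$ to be integral. Then apply the circle inequality to $t\mapsto F(\theta+tw)$ and integrate over $\theta$.

So the projection $\Pi_\lambda$ onto the frequencies that reach a leaf $\lambda$ has norm at most $C_p^s$. The coefficient of frequency $z$ in $F_c^{\otimes n}$ is $c^{|z|_v}$. If the tree computes $|z|_v\bmod r$, then

$$F_{\zeta c}^{\otimes n}=\sum_\lambda\zeta^{\mathrm{label}(\lambda)}\,\Pi_\lambda F_c^{\otimes n}.$$

Taking norms gives $\rho^n\le(2C_p)^s$. ∎

### A.3 Proof of Lemma 2: Counting Answer Patterns

The vector $y$ affects $f(y+q)$ only through its linear contributions $\xi\in\mathbb R^{s+1}$ to $\alpha_1,\dots,\alpha_{s+1}$. For each $q$, the tree of A.0 has fewer than $2^{s+1}$ queries, all affine in $\xi$. In total there are $m<2^{s+1}|Q|$ queries. By the usual count for hyperplane arrangements, they have at most

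$$\sum_{i\le s+1}\binom mi\le(m+1)^{s+1}$$

answer patterns. ∎

### A.4 Proof of Theorem 2: Trichotomy with a Neutral Letter

A *placement* of a word puts its letters in order at chosen positions, with $\diamond$ elsewhere. Call $u$ *good* for an idempotent $e$ if $e\,h(u)\,e=e$.

**Tame implies (C).** Let $u$ be good, and consider its placements in length $3|u|$. The vector that moves one letter of $u$ by one position inside the middle third is a difference of two placements. To see this, put the earlier letters in the first third and the later letters in the last third. Hence every permutation of $u$, placed in the middle third, lies in the integer affine hull of the placements of $u$. By (T2), it is good.

**(C) implies tame.** Fix $e$ and a word $\epsilon$ with image $e$. Let $B$ be the set of letters occurring in good words, and write $[u]=e\,h(u)\,e$.

For each $u\in B^*$ there is $u'\in B^*$ such that $uu'$ is a permutation of a word with image $e$. Such a word is obtained by concatenating enough words $\epsilon x\epsilon$ with $x$ good. By (C), $[u][u']=[u\epsilon u']=e$, and likewise $[u'][u]=e$. So $[u]$ is a unit of $eMe$.

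For $u,v\in B^*$ and $z=u'v'$, the same argument gives

$$[uv][z]=[u][v][z]=[vu][z]=e.$$

Cancelling $[z]$ shows that $[\cdot]$ is a morphism from $B^*$ to an abelian group.

A word $v$ in the integer affine hull of good words belongs to $B^*$. Its letter counts are an integer combination of theirs, so $[v]=e$. This proves (T2).

For (T1), let $u_1,\dots,u_j$ be the words of length $m$ with $p\,h(u_i)=p$. Let $e$ be the idempotent power of $h(u_1\cdots u_j)$. Then $pe=p$, and any word $v$ in their affine hull belongs to $B^*$. Thus $p\,h(v)\,e\,[v]^{-1}=p$. The mirror statement is proved symmetrically.

**(P) gives $O(\log T)$.** Mark the first $|M|$ and the last $|M|$ occurrences of each letter. By (P), all unmarked copies of $a$ can be moved to just after the $|M|$-th copy without changing the image. So $h(w)$ is determined by the subsequence of marked letters and the elements $h(a^{m_a})$, where $m_a$ counts the unmarked copies of $a$.

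By A.0, the boundedly many marked positions can be found and compared with $O(\log T)$ neurons. The element $h(a^{m_a})$ depends only on $\min(m_a,|M|)$ and $m_a\bmod|M|!$, which have the same cost.

**Failure of (P) gives $\Omega(\sqrt T)$.** Absorb a distinguishing context into $x$ and $z$, so that exactly one of $xayz$ and $xyaz$ lies in $L$. By pigeonhole, we can write $x=x_1x_2x_3$ with $h(x_1x_2)=h(x_1)$ and with $a$ occurring in $x_2$. Factor $z=z_1z_2z_3$ in the same way.

Let $X$ and $Z$ be powers of $x_2$ and $z_2$ containing the same positive number of copies of $a$. For $0\le i\le n$, put

$$x^{(i)}=x_1X^ix_2x_3,\qquad z^{(i)}=z_1Z^{n-i}z_2z_3.$$

These have the same images as $x$ and $z$. All the words $x^{(i)}az^{(i)}$ contain the same number $m=O(n)$ of copies of $a$, and their $a$-free gaps have bounded length. The displayed $a$ has a different rank among the copies for each $i$.

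Lay out $m$ cells, with a field before, between and after them. Each cell consists of a one-letter slot, an inner field, and a second slot. All fields have a sufficiently large constant length, so the total length is $O(n)$.

The vector $q_i$ is zero on the slots. It writes the gaps of $x^{(i)}az^{(i)}$ in the outer fields, writes $y$ in the inner field of the cell of the displayed $a$, and pads all fields with $\diamond$. A *data vector* is zero on the fields. In each cell it writes $a$ in one slot and $\diamond$ in the other.

Up to neutral letters, a data vector plus $q_i$ is $x^{(i)}ayz^{(i)}$ or $x^{(i)}yaz^{(i)}$, according to the choice in that one cell. So all $2^{n+1}$ answer patterns occur. Lemma 2 gives

$$2^{n+1}\le\big(2^{s+1}(n+1)\big)^{s+1},$$

and hence $s=\Omega(\sqrt n)$.

Together with Theorem 1, these bounds give the three cases and show that they are exclusive. Both conditions reduce to finite checks in $M$. For (C), it suffices to check swaps of adjacent letters. For (P), the images of the words with at least $|M|$ copies of $a$ are computable. ∎

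### A.5 Proof of Theorem 3: Infinitely Many Growth Rates

Let $T=3n$, since other lengths contain no word of $L_k$.

**Upper bound.** A block is legal exactly when its first letter is a tag and the one-hot vectors of its other two letters have the sum prescribed by that tag. These are affine equations, so the legality of all blocks is one affine test. The tag order is checked from the first and last position of each tag, with $O(\log n)$ neurons. This also gives the position $i$ of the $\star$ block.

For a block position $p$, define the affine function

$$u_t(p)=[\text{its first digit is at least }t]-[\text{its tag is among }r_{t+1},\dots,r_k].$$

On legal blocks this is a bit. At $i$ it is the bit we want. To the right of $i$ it vanishes, except on blocks tagged $r_t$.

Let $g_t$ count the blocks tagged $r_t,\dots,r_k$, with $g_{k+1}=0$. The $r_t$ blocks occupy $(i+g_{t+1},\,i+g_t]$. Put $B=\lceil n^{1/k}\rceil$. Since $g_1+1\le n$, some $t$ satisfies $g_t+1\le B(g_{t+1}+1)$. Take the first such $t$, and choose $j$ with $2^j\le g_{t+1}+1<2^{j+1}$. Consider the mask

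$$D=\{p:\lfloor p/2^j\rfloor\equiv\lfloor i/2^j\rfloor\pmod{2B+1}\}.$$

Its window containing $i$ ends by position $i+g_{t+1}$. Its next window starts after $i+2B\cdot2^j>i+g_t$. So $D$ avoids the $r_t$ blocks. The wanted bit is therefore 1 exactly when $\sum_{p\in D}u_t(p)2^p$ is nonzero and has highest set bit $i$.

There are $O(B\log n)$ such affine sums, indexed by $t$, $j$ and a residue. By A.0, we can compute these indices, select the sum by gating, and find its highest set bit with $O(B\log n)$ neurons.

**Lower bound.** Let $A_t$ be the vector $(\ell_t\,t\,0)-(\ell_t\,0\,t)$, and put $A_0=0$. For a suitable base vector depending only on the tag, the legal block carrying bit $x$ equals the base vector plus

$$xA_t\ \text{ for }\ell_t,\qquad xA_k\ \text{ for }\star,\qquad xA_t+(1-x)A_{t-1}\ \text{ for }r_t.\tag{6}$$

Take $n=b^k$ with $b$ even. View the block positions as the leaves of a $b$-ary tree of depth $k$. Given a leaf $i$, tag it $\star$. Tag a leaf whose path first differs from that of $i$ at step $t$ by $\ell_t$ if it lies to the left of $i$, and by $r_t$ otherwise. This is a valid tag order. Let $q_i$ be the concatenation of the corresponding base vectors.

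A *depth-$t$ task* is a triple $(i,v,z)$ on a subtree rooted at depth $t$. Here $i$ is a leaf of the subtree, $v$ is a real vector on its blocks, and $z$ assigns a bit to each block. We require that adding $v+zA_t$ to the base vectors determined by $i$ gives legal blocks throughout the subtree. The *answer* of the task is the bit then carried at $i$.

All subtrees at depth $t$ have the same shape, so a task can be placed at any node $\omega$ of that depth. Write $v^\omega$ for $v$ placed below $\omega$, with zeros elsewhere. A pair $(y,\omega)$, with $y$ any real input vector, *solves* the task if $[f(y+v^\omega+q_{\omega i})>0]$ equals its answer.

Suppose $f$ recognizes $L_k$ with $s\le\delta\sqrt b$ neurons, where $\delta=\delta(k)>0$ is small and $b$ is large.

**Claim.** *For $0\le t\le k$ and every list of $b$ depth-$t$ tasks, some pair $(y,\omega)$ fails on at most a fraction $t/(3k)$ of the list.*

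For $t=0$, take $y=0$. Since $A_0=0$, every input is a sequence of legal blocks, and $f$ is correct on it.

Let $t\ge1$, and let $(i_l,v_l,z_l)_{l\in[b]}$ be the list. Each $a\in[b]^b$ assigns task $a_j$ to child $j$ of a node of depth $t-1$. Let $Y_a$ be the vector equal to $z_{a_j}A_t$ below child $j$, for every $j$.

By (6), for each $j$ the triple

$$\big(j\,i_{a_j},\ \ Y_a+v_{a_j}^{\,j},\ \ z'\big)$$

is a depth-$(t-1)$ task with the same answer as task $a_j$. Here $z'$ equals $1-z_{a_{j'}}$ below each child $j'>j$, and is zero elsewhere.

Apply the induction hypothesis to these $b$ tasks, and absorb the placed vector $Y_a$ into $y$. We obtain $y_a$ and $\omega_a$ such that $(y_a,\omega_aj)$ solves task $a_j$ for all but at most a fraction $(t-1)/(3k)$ of the indices $j$.

For a vector $y$ and a node $\omega$ of depth $t-1$, form the $b\times b$ table whose entry $(j,l)$ records whether $(y,\omega j)$ solves task $l$. By Lemma 2, there are at most $b^k(2^{s+1}b^2)^{s+1}$ tables.

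If the Claim fails for this list, every row of every table has more than a fraction $t/(3k)$ of failures. Fix a table and choose $a$ uniformly. By Hoeffding's inequality, the entries $(j,a_j)$ contain at most a fraction $(t-1)/(3k)$ of failures with probability at most $e^{-2b/(9k^2)}$. But every $a$ has this property for some table. Hence

$$b^k\,(2^{s+1}b^2)^{s+1}\,e^{-2b/(9k^2)}\ge1.$$

This is false for small $\delta$ and large $b$, which proves the Claim.

At depth $k$ the subtree is a single leaf. List $b/2$ copies of each of the two tasks with $v=0$ and $z\in\{0,1\}$. They present the same input and have different answers. Every pair thus fails on half the list, contradicting the Claim. Therefore $s>\delta\sqrt b$, and monotonicity gives $N_{L_k}(T)=\Omega(T^{1/(2k)})$. ∎

### A.6 Proof of Theorem 4: Boundary of Fixed-Size Networks

**Sufficiency.** Capped counts need $O(1)$ tests. If $a$ and $b$ both occur, the first $a$ precedes the first $b$ exactly when

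$$\sum_p2^{-p}\big([w_p=a]-[w_p=b]\big)>0.$$

Last occurrences are compared symmetrically.

**Necessity.** By (1), at every length $h$ is computed by a tree with at most $K$ leaves, where $K$ is a constant. The real inputs reaching the different leaves form disjoint convex sets.

Fix any finite list of words. By Ramsey's theorem, for large $T$ there is a set $H$ of positions, as large as we wish, such that all placements of a listed word inside $H$ reach a single leaf. We derive two identities from this.

*First, $h(a^K)=h(a^{K+1})$ for every letter $a$.* For $0\le m\le K$, the average of the placements of $a^m$ in $H$ lies in their leaf. These $K+1$ averages lie in order on a line. Two of them share a leaf, so by convexity two consecutive ones do. Hence $h(a^m)=h(a^{m+1})$ for some $m<K$, and the identity follows.

*Second, if $a\ne b$ and $\alpha,\gamma\in\{a,b\}$, then*

$$u=x\,\alpha\,y\,ab\,y'\,\gamma\,z\qquad\text{and}\qquad v=x\,\alpha\,y\,ba\,y'\,\gamma\,z$$

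*have the same image.* Divide $H$ into four consecutive zones. We construct placements $U_1,U_2$ of $u$ and $V_1,V_2$ of $v$. All four put $x$ at the same positions in zone 1, and $z$ at the same positions in zone 4.

- In $U_1$, put $\alpha\,y\,ab\,y'$ in zone 2. Obtain the corresponding part of $V_1$ by moving the letter $\alpha$ of the central pair across its partner, from a position $p$ to a position $p'$.
- In $U_2$, put $y\,ab\,y'\,\gamma$ in zone 3. Obtain the corresponding part of $V_2$ by moving the letter $\gamma$ of the central pair across its partner, from $q$ to $q'$.
- Put the remaining $\gamma$ at $q'$ in $U_1$ and at $q$ in $V_1$. Put the remaining $\alpha$ at $p'$ in $U_2$ and at $p$ in $V_2$.

The moves cancel, so $U_1+U_2=V_1+V_2$. The leaves of $u$ and $v$ thus share a point, and $h(u)=h(v)$.

Now take two words with equal letter counts and the same two occurrence orders. Match the $j$-th copy of each letter in one word with the $j$-th copy in the other. If the words differ, some adjacent pair in the first is reversed in the second. This pair consists of distinct letters. They are not both first occurrences, and they are not both last occurrences, so the second identity lets us swap them. The swap preserves both orders and removes an inversion. By induction, the two words have the same image.

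Finally, suppose $a$ occurs more than $K+1$ times. Move all its copies except the last next to the first. This preserves both orders, and hence the image. The first identity then deletes copies until $K+1$ remain. So the stated condition holds with $\kappa=K+1$. ∎
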